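# PairPI: Budget and Round Thresholds for Locally Column-Private Community Detection on Sparse Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in an $n\times m$ bipartite network of edge density $p$ when the owner of each column sends a single $\varepsilon$-locally private report. This removes the trusted curator from the column-node privacy problem of Wang and Shen (2026). For $1/n\le p\le1/4$ and $\varepsilon\le2\log(1/p)$, we prove a lower bound on the misclustering error of every $R$-round protocol. A polynomial-time protocol, PairPI, matches it up to constants in the exponent over their degree-corrected class. The match holds for fixed $R$ and $n^{\gamma-1}\le p=o(1)$, with $\gamma>0$ fixed, whenever $R\le2$, or $\varepsilon\le\log(1/p)$, or $np\ge n^{1/R}$. At these densities and for $\varepsilon\le1$, consistency is possible exactly when $m\varepsilon^2\gg n/p+n^{1/R}/p^2$. For logarithmic budgets, the matched regimes have an explicit critical budget separating chance-level error from exact recovery.

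## 1 Introduction

Consider a bipartite adjacency matrix $B\in\{0,1\}^{n\times m}$ with edge probabilities of order $p$. Its rows are to be clustered, and each of its columns is a sensitive record. Wang and Shen (2026) formulate this problem under column-node differential privacy. Under conditions on $(\varepsilon,\delta)$, their estimator Bi-NetPTR has misclustering error at most a constant times

$$\frac{m+n}{p^2mn}+\frac{n\log(1.25/\delta)}{\varepsilon^2p^4m^2}.\tag{1}$$

Bi-NetPTR needs a curator who sees all of $B$. Wang and Shen compare it with one method that needs no curator, namely edge flipping calibrated to protect whole columns. That method fails on their roll-call data.

Edge flipping is only one way to randomize a column, so the comparison leaves open how much of (1) survives without a curator. We bound what any randomizer can do, including randomizers chosen adaptively over $R$ rounds. Put

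$$\kappa=e^{\varepsilon}+e^{-\varepsilon}-2,\qquad \psi=\min\{1,p\kappa\},\qquad \lambda=mp\psi,$$

so that $\kappa\asymp\varepsilon^2$ for small budgets and $\kappa\asymp e^\varepsilon$ for large ones. Our results are governed by

$$\Delta_R=\frac1n\min\bigl\{mp^2\kappa\,\lambda^{R-1},\ m\psi\bigr\}.\tag{2}$$

The first round yields information of order $mp^2\kappa$. Each further round multiplies it by at most a factor of order $\lambda$, up to the ceiling $m\psi$.

### 1.1 Our Contributions

First, we prove a lower bound for all $R$-round protocols in which each owner reports once, for $1/n\le p\le 1/4$ and $\varepsilon\le2\log(1/p)$. The error exponent is $O(1+\Delta_R)$, and exact recovery requires $\Delta_R\gtrsim\log n$ (Theorem 3). The proof rests on an inequality that limits how much prior knowledge can increase the information in one report (Proposition 1).

Second, we construct a protocol with error $C\exp(-c\Delta_R)$ for sparse networks with $np\ge n^\gamma$ (Theorem 2). It allows any fixed number of communities, unknown degree parameters and an unknown block matrix. The bound holds if $R\le2$, or $\varepsilon\le\log(1/p)$, or $np\ge n^{1/R}$. When $p\ge n^{-2/3}$, this settles every fixed $R$ and every $\varepsilon\le2\log(1/p)$. For comparison, (1) can vanish only when $p\gg n^{-1/2}$.

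Third, we obtain sharp budget thresholds in these regimes (Corollary 2). For example, let $p=n^{-0.65}$ and $m=n^{1.05}$. The critical budget is $1.25\log n$ with one round, $0.85\log n$ with two, and $0.60\log n$ with three or more.

Within the density and budget ranges of Theorem 2, one case stays open. The bounds need not match when $R\ge3$, $np<n^{1/R}$ and $\varepsilon>\log(1/p)$ all hold.

### 1.2 Related Literature

Edge flipping under edge privacy is analyzed by Hehir et al. (2022) and Mohamed et al. (2022). Klopp and Zadik (2026) and Marchis et al. (2026) study node privacy in ordinary networks with a curator. Non-private bipartite error exponents are given by Zhou and Amini (2018) and Braun and Tyagi (2022). We know of no published minimax analysis of bipartite community detection with locally private columns.

Duchi and Rogers (2019), Barnes et al. (2020) and Acharya et al. (2020) give lower bounds for local privacy that hold under interaction. Such bounds do not depend on the number of rounds. Our ceiling $m\psi$ is a Fisher information bound in the style of Barnes et al. Acharya et al. (2022) separate interactive from noninteractive sparse mean estimation.

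*Adaptive measurements.* Round-by-round information recursions appear in Price and Woodruff (2012), Simchowitz et al. (2017) and Kacham and Woodruff (2023), all for linear measurements. Chen et al. (2026) track posterior Fisher information in adaptive tomography. We follow the recursive strategy, but need a one-step bound for arbitrary private channels. When $\varepsilon>\log(1/p)$, its initial term and its growth rate have different orders. We separate them by the entropy method (Boucheron et al., 2013).

PairPI is related to subsampled power iteration (Feldman et al., 2015) and the noisy power method (Hardt and Price, 2014). Its randomizer is an additive version of optimized unary encoding (Wang et al., 2017).

### 1.3 Organization and Notations

Section 2 gives the model, Section 3 the protocol, and Section 4 the error bounds. The supplementary material below proves these bounds.

We write $|\cdot|$ for the Euclidean or Frobenius norm. The loss $\mathrm{Err}$ is the fraction of mislabeled rows, minimized over permutations of the labels. For $\sigma\in\{\pm1\}^n$, the vector $\sigma^i$ is $\sigma$ with coordinate $i$ flipped. Positive constants $c,C$ may vary between occurrences, and $\lesssim$ and $\asymp$ hide such constants.

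## 2 Bipartite Model and Local Column Privacy

### 2.1 Network Model

We use the bipartite degree-corrected block model (Bi-DCSBM) of Wang and Shen, with $p$ in place of their $\theta_0^2$. The entries $B_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$ are independent, and

$$\Omega_{ij}=\theta_i\phi_j(P_B)_{\ell(i),\ell'(j)}.$$

Here $\ell(i)\in[K]$ and $\ell'(j)$ are the row and column labels. Their regular class $\mathcal M(p,C_0,\rho)$ requires that:

- each community contains at least a fraction $\rho$ of its side;
- all $\theta_i/\sqrt p$, all $\phi_j/\sqrt p$, and the $K$ singular values of $P_B$ lie between $1/C_0$ and $C_0$;
- each row of $\Omega$ sums to at most $mp$.

The analyst knows $p$, $K$, $C_0$ and $\rho$.

### 2.2 Local Protocols

A channel $Q$ on $\{0,1\}^n$ is *$\varepsilon$-private* if $Q(A\mid x)\le e^\varepsilon Q(A\mid x')$ for all inputs $x,x'$ and events $A$.

**Definition 1.** In an *$R$-round $\varepsilon$-local protocol*, each round selects some owners who have not yet reported and assigns each an $\varepsilon$-private channel. These choices may depend on public randomness and on earlier rounds. The selected owners independently apply their channels to their columns. The estimate is a function of the transcript.

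Such a protocol is also $(\varepsilon,0)$-column-node private in the sense of Wang and Shen. Randomizing the network column by column and then clustering it is the case $R=1$.

## 3 Locally Column-Private Community Detection

### 3.1 Pair Reports and Amplification Steps

The protocol first learns about an anchor set $S$ of $b\asymp1/p$ rows, in which a typical column has $O(1)$ ones. A *query* consists of a target set $T\subseteq[n]$, a class map $\mathsf c:S\to[q']$ and signs $s\in\{\pm1\}^S$. Owner $j$ answers as follows.

1. Start with the zero array indexed by $T\times[q']$.
2. If column $j$ has exactly two ones in $S\cup T$, order their positions at random as $(i,i')$. If $i\in T$ and $i'\in S$, then with probability $1/2$ set entry $(i,\mathsf c(i'))$ to $s_{i'}$.
3. Add independent integer noise with $\mathbb P(\zeta=z)\propto e^{-\varepsilon|z|}$ to every entry, and report the resulting array $Y_j$.

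The noise has variance $2/\kappa$.

The analyst maintains a matrix $V\in\{\pm1\}^{S\times K}$ and a number $x\in[1,b]$ recording its nominal signal strength. A step uses a fresh group of owners for each column $l\in[K]$, with $T=S$. Sums over $j$ below run over that group. There are two kinds of step.

A **row step** has $h=b$ targets. Its query satisfies $V_{il}=s_iW_{\mathsf c(i),l}$ for some signs $W$, and the analyst computes

$$X_{il}=\sum_j\sum_{t\in[q']}Y_j(i,t)W_{tl},\qquad i\in S.$$

The *direct query*, with one class, $s=V_{\cdot l}$ and $W=1$, is always available.

A **class step** uses a query with $q$ equal classes and has $h=q$ targets. The analyst computes

$$X_{tl}=\sum_j\sum_{i\in S}V_{il}Y_j(i,t),\qquad t\in[q].$$

In either step, set

$$a=mp\sqrt{x/h},\qquad v^2=\frac{mpb}{h\psi},\qquad D=L\max\{a,v\},\tag{3}$$

where $L\ge2$ is a tuning constant for that step. Let $\varphi$ denote clipping to $[-D,D]$. For each target $t$, draw independent signs $W'_{tl}$ with means $\varphi(X_{tl})/D$. A row step returns $V'=W'$, and a class step returns $V'_{il}=s_iW'_{\mathsf c(i),l}$. The strength becomes

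$$x'=h\min\{1,\lambda x/b\}.\tag{4}$$

### 3.2 PairPI

**Algorithm 1 (pair power iteration).** The constants $\gamma,q_0,r_0$ and the constants $L$ are inputs.

1. Use a *warm start* if $p\kappa\ge q_0$ and $m^2p^4\kappa\ge n^\gamma$. In that case put $k_0=\lceil1/(p^2\kappa)\rceil$, $q=\lfloor1/(pk_0)\rfloor$ and $b=qk_0$. Otherwise put $b=\lfloor1/p\rfloor$.
2. Draw $S$ uniformly among sets of size $b$. Split the owners at random into groups of the largest possible common size $N$, with $K$ groups for each step in lines 3–5. Set $x=1$.
3. Without a warm start, fill $V$ with random signs. With a warm start, divide $S$ into $q$ equal classes, draw random signs $s$ and $W$, and set $V_{il}=s_iW_{\mathsf c(i),l}$. The warm start then applies a row step followed by a class step, $\lceil2/\gamma\rceil$ times.
4. Apply $R-1$ row steps.
5. Perform a final row step without clipping or rounding. Owner $j$ now uses a public set $T_j$ containing each row independently with probability $b/n$. For every $i\in[n]$, summing over owners with $i\in T_j$ gives $X_i\in\mathbb R^K$.
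6. Normalize the nonzero $X_i$ to unit length. Repeat $K$ times: choose the remaining point with the most remaining points within distance $2r_0$, and remove all points within $4r_0$ of it. Label every row by its nearest chosen point.

With a warm start, the steps of line 3 and the first step after them all use the same $(\mathsf c,s)$. Their reports can therefore be collected together in round one. All other steps use direct queries and take one round each.

**Theorem 1.** *Algorithm 1 is an $R$-round $\varepsilon$-local protocol.*

*Proof.* The rounds were counted above. Given the column and the random ordering, the likelihood ratio of a report against pure noise is $1$ or $(1+e^{\pm\varepsilon})/2$. After averaging over the ordering, it lies in $[(1+e^{-\varepsilon})/2,(1+e^\varepsilon)/2]$. The endpoints have ratio $e^\varepsilon$. ∎

## 4 Rate Optimality under the Bi-DCSBM

### 4.1 Upper Bound and Consistency

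**Theorem 2.** *Fix $K,C_0,\rho,R$ and $\gamma,\eta\in(0,1)$. There are tuning constants and constants $c,C,p_0,n_0>0$, depending only on these quantities, with the following property. Suppose $n\ge n_0$, $n^{\gamma-1}\le p\le p_0$ and $0<\varepsilon\le2\log(1/p)$. Suppose also that at least one of the following holds:*

$$\text{(a) } \varepsilon\le\log(1/p);\qquad \text{(b) } R\le2;\qquad \text{(c) } np\ge n^{1/R};\qquad \text{(d) } m^2p^4\kappa\ge n^\gamma.$$

*Then for every $\Omega\in\mathcal M(p,C_0,\rho)$, with probability at least $1-\eta$, Algorithm 1 satisfies*

$$\mathrm{Err}\le C\exp(-c\Delta_R).$$

Under these conditions, $\Delta_R\to\infty$ gives consistency. Recovery is exact once $\Delta_R$ exceeds a large multiple of $\log n$.

### 4.2 Lower Bound

Draw independent uniform signs $\sigma_1,\dots,\sigma_n,z_1,\dots,z_m$, and set

$$\Omega_{ij}=\frac p4(2+\sigma_iz_j).\tag{5}$$

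For $K=2$, $C_0>2$ and $\rho<1/2$, this matrix lies in $\mathcal M(p,C_0,\rho)$ with probability tending to one as $n,m\to\infty$. Given $\sigma$, the columns are independent with a common law $P_\sigma$.

**Proposition 1.** *Let $p\le1/4$ and $0<\varepsilon\le2\log(1/p)$. There is an absolute constant $C$ such that, for every $\varepsilon$-private channel $Q$ and every distribution $\mu$ on $\{\pm1\}^n$,*

$$\mathbb E_{\sigma\sim\mu}\sum_{i=1}^n\mathrm{KL}(QP_\sigma\,\|\,QP_{\sigma^i})\le C\min\bigl\{p^2\kappa+p\psi\,\mathrm{KL}(\mu\,\|\,\mathrm{Unif}),\ \psi\bigr\}.$$

Informally, an analyst who knows nothing must be told a pair of rows, so the budget remains useful up to $2\log(1/p)$. An analyst who knows the anchor labels needs only one row and a sign, which costs $\log(1/p)$. The proposition bounds what partial knowledge is worth between these extremes.

**Theorem 3.** *Let $1/n\le p\le1/4$ and $0<\varepsilon\le2\log(1/p)$. Under (5), every $R$-round $\varepsilon$-local protocol satisfies*

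$$\mathbb E\,\mathrm{Err}\ge\frac12-C\sqrt{\Delta_R+\frac1{np}},\qquad \mathbb P(\mathrm{Err}\le u)\le\frac{C(1+\Delta_R)}{\log(1/u)}\quad\text{for }\frac1n\le u\le\frac12,$$

*where $C$ depends only on $R$. With $m\psi/n$ in place of $\Delta_R$, both bounds hold for any number of rounds and an absolute $C$.*

The second bound matches the exponent of Theorem 2, at any fixed confidence level, for errors down to $1/n$. The following corollaries concern the class with $K=2$, $C_0>2$ and $\rho<1/2$, with $R$ fixed and $n,m\to\infty$.

**Corollary 1.** *If $\varepsilon\le1$ and $n^{\gamma-1}\le p=o(1)$ for a fixed $\gamma>0$, a uniformly consistent $R$-round $\varepsilon$-local protocol exists if and only if*

$$m\varepsilon^2\gg\frac np+\frac{n^{1/R}}{p^2}.$$

*Proof.* Condition (a) holds, and the display is equivalent to $\Delta_R\to\infty$. Apply Theorem 3, and Theorem 2 with $\eta$ tending to zero slowly. ∎

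For comparison, take $\varepsilon=1$, $\delta=1/n$ and $p=n^{-\alpha}$ with $0<\alpha<1/2$. The bound (1) vanishes once $m\gg\sqrt{n\log n}/p^2$. A one-round local protocol needs $m\gg n/p^2$, and any number of rounds still needs $m\gg n/p$. Both requirements are polynomially larger. Hence no protocol of Definition 1 reproduces the guarantee of Bi-NetPTR.

**Corollary 2.** *Let $p=n^{-\alpha}$, $m=\lceil n^\beta\rceil$ and $\varepsilon=t\log n$, with fixed $0<\alpha<1<\beta$ and $t>0$. Put*

$$t_R=\max\bigl\{1+\alpha-\beta,\ \ 2\alpha-\beta+1/R,\ \ 1+(R+1)\alpha-R\beta\bigr\}.$$

*If $t<t_R$, every $R$-round $\varepsilon$-local protocol has $\mathbb E\,\mathrm{Err}\to1/2$ under (5). If $t>t_R$, exact recovery is possible with probability tending to one, provided that $R\le2$, or $\alpha\le1-1/R$, or $t_R<\alpha$.*

*Proof.* We have $t_R<2\alpha$. For $t\le2\alpha$, substitution in (2) shows that $\Delta_R$ decays polynomially if $t<t_R$ and grows polynomially if $t>t_R$. The first claim follows from Theorem 3.

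For the second, a protocol may spend less than its budget. Apply Theorem 2(b) or (c) with $\min\{t,2\alpha\}$ in place of $t$, or Theorem 2(a) with $\min\{t,\alpha\}$. ∎

The last assertion of Theorem 3 also shows that no number of rounds helps when $t<1+\alpha-\beta$.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Proposition 1

In this section $x$ denotes a column, $z$ its sign in (5), and $Y$ its report. Let $\nu$ be the measure whose density is the minimum of the densities of $Q(\cdot\mid x)$ over $x$. Then

$$Q(dy\mid x)=h_y(x)\,\nu(dy),\qquad 1\le h_y\le e^\varepsilon,$$

and $\nu$ has total mass at least $e^{-\varepsilon}$.

The function $F_y(\sigma)=\mathbb E_{P_\sigma}h_y$ is a multilinear polynomial in $\sigma$. Define

$$G(\sigma)=\int\frac{|\nabla F_y(\sigma)|^2}{F_y(\sigma)}\,\nu(dy).$$

We have $P_{\sigma^i}\ge P_\sigma/3$ and $F_y(\sigma)-F_y(\sigma^i)=2\sigma_i\partial_iF_y(\sigma)$. Bounding KL by $\chi^2$ gives

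$$\sum_i\mathrm{KL}(QP_\sigma\,\|\,QP_{\sigma^i})\le12\,G(\sigma).$$

It therefore suffices to bound $\mathbb E_\mu G$.

**Step 1: the mean of $G$.** Let $\hat h_y(A)$ be the coefficients of $h_y$ in the orthonormal product basis of $P_0=\mathrm{Bernoulli}(p/2)^{\otimes n}$. Expanding the likelihood ratio against $P_0$ and averaging over $z$ gives

$$F_y(\sigma)=\sum_{|A|\text{ even}}\tau^{|A|}\hat h_y(A)\prod_{i\in A}\sigma_i,\qquad \tau^2=\frac{p}{8(1-p/2)}\le\frac p4.$$

By Parseval's identity,

$$\mathbb E_{\rm Unif}|\nabla F_y|^2=\sum_{|A|\text{ even}}|A|\tau^{2|A|}\hat h_y(A)^2\le p^2\,\mathbb E_{P_0}(h_y-1)^2.$$

Now $F_y\ge1$, $(h_y-1)^2\le(e^\varepsilon-1)(h_y-1)$, and $\int(h_y(x)-1)\,\nu(dy)\le1-e^{-\varepsilon}$. Hence

$$\mathbb E_{\rm Unif}\,G\le p^2\kappa.\tag{6}$$

**Step 2: the maximum of $G$.** Fix $\sigma$, and put

$$\omega_i=\frac p4(2+z\sigma_i),\qquad \xi_i=\frac{zp}{4}\cdot\frac{x_i-\omega_i}{\omega_i(1-\omega_i)}.$$

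Given $z$, the $\xi_i$ are independent and centered, with $|\xi_i|\le1$ and variance at most $p$. Differentiating the product likelihood gives

$$\partial_iF_y=\mathbb E[h_y\xi_i],\qquad \partial_i\partial_kF_y=\mathbb E[h_y\xi_i\xi_k]\quad(i\ne k).$$

Thus $d_y:=\nabla F_y/F_y=\mathbb E[\xi\mid Y=y]$ and $G(\sigma)=\mathbb E|d_Y|^2$.

Conditioning on $Y=y$ multiplies the law of $(x,z)$ by $h_y/F_y$. This factor has mean one and lies in $[e^{-\varepsilon},e^\varepsilon]$. Its variance is therefore at most $(e^\varepsilon-1)(1-e^{-\varepsilon})=\kappa$. For every centered $U=U(x,z)$, it follows that

$$|\mathbb E[U\mid Y=y]|^2\le\kappa\,\mathbb EU^2.\tag{7}$$

For large budgets we use the inequality of Kearns and Saul (1998). For $x_i\sim\mathrm{Bernoulli}(\omega)$ with $\omega<1/2$, it states that

$$\log\mathbb Ee^{t(x_i-\omega)}\le\frac{(1-2\omega)t^2}{4\log((1-\omega)/\omega)}.$$

Here $(1-\omega_i)/\omega_i\ge1/p$. So for every unit vector $w$, the variable $\langle w,\xi\rangle$ is sub-Gaussian with variance proxy $C/\log(1/p)$, and $\mathbb E\exp\{c\log(1/p)\langle w,\xi\rangle^2\}\le2$. Conditioning on $Y=y$ increases this expectation by a factor of at most $e^\varepsilon$. Jensen's inequality gives

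$$\mathbb E[\langle w,\xi\rangle^2\mid Y=y]\le\frac{\varepsilon+\log2}{c\log(1/p)}\le C.\tag{8}$$

By (7), $|d_y|^2\le p\kappa$, and by (8), $|d_y|^2\le C$. Therefore

$$|d_y|^2\le C\psi,\qquad G(\sigma)\le C\psi.\tag{9}$$

**Step 3: a self-bounding inequality.** We claim that

$$\sum_k\bigl(G(\sigma)-G(\sigma^k)\bigr)_+^2\le g\,G(\sigma),\qquad g=Cp\psi.\tag{10}$$

Keep $\sigma$ and $d_y$ fixed, and define the multilinear function

$$H(\sigma')=\int\bigl\{2\langle d_y,\nabla F_y(\sigma')\rangle-|d_y|^2F_y(\sigma')\bigr\}\,\nu(dy).$$

Completing the square shows that $G\ge H$ on the cube, with equality at $\sigma$. The left side of (10) is thus at most $4|\nabla H(\sigma)|^2$. For a unit vector $w$,

$$\langle w,\nabla H(\sigma)\rangle=2A_1-A_2,\qquad A_1=\mathbb E\sum_{i\ne k}d_{Y,i}w_k\xi_i\xi_k,\qquad A_2=\mathbb E\bigl[|d_Y|^2\langle w,\xi\rangle\bigr].$$

By Cauchy–Schwarz and (9), $A_2^2\le p\,\mathbb E|d_Y|^4\le Cp\psi G$.

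We bound $A_1$ in two ways. For a fixed vector $d$, the variable $\sum_{i\ne k}d_iw_k\xi_i\xi_k$ is centered with variance at most $2p^2|d|^2$. Applying (7) for each $y$ gives $A_1^2\le2p^2\kappa G$.

Alternatively, write

$$A_1=\mathbb E\bigl[\langle d_Y,\xi\rangle\langle w,\xi\rangle\bigr]-\sum_kw_k\,\mathbb E[d_{Y,k}\xi_k^2].$$

By (8), $\mathbb E\langle d_Y,\xi\rangle^2\le CG$, so the first term has square at most $CpG$. The second has square at most $\sum_k\mathbb Ed_{Y,k}^2\,\mathbb E\xi_k^4\le pG$.

The two bounds together give $A_1^2\le Cp\psi G$, which proves (10).

**Step 4: change of measure.** The logarithmic Sobolev inequality on the uniform cube states that

$$\mathrm{Ent}(f^2)\le\sum_k\mathbb E\bigl(f(\sigma)-f(\sigma^k)\bigr)_+^2;$$

see Boucheron et al. (2013, Theorem 5.1). Apply it to $f=e^{tG/2}$ for $t>0$, and put $M(t)=\log\mathbb E_{\rm Unif}e^{tG}$. By (10),

$$tM'(t)-M(t)\le\frac{gt^2}{4}M'(t).$$

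Dividing by $t^2$ and integrating gives $M(t)/t\le\mathbb E_{\rm Unif}G+gM(t)/4$. At $t=2/g$, this yields $M(t)/t\le2\,\mathbb E_{\rm Unif}G$. The variational formula for relative entropy now gives

$$\mathbb E_\mu G\le2\,\mathbb E_{\rm Unif}G+\frac g2\,\mathrm{KL}(\mu\,\|\,\mathrm{Unif}).$$

Together with (6) and (9), this proves the proposition. ∎

### S2 Proof of Theorem 3

Let $\mathcal T_r$ be the transcript after round $r$, including the public randomness. Write $\mathbb P^r_\sigma$ for its law given $\sigma$, and put

$$J_r=\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\sigma^r\,\|\,\mathbb P_{\sigma^i}^r).$$

Independence of the coordinates of $\sigma$ and convexity of KL give

$$I(\sigma;\mathcal T_r)\le\sum_iI(\sigma_i;\mathcal T_r\mid\sigma_{-i})\le J_r.\tag{11}$$

**Growth of information.** Given $\sigma$ and $\mathcal T_{r-1}$, the unused columns are independent with law $P_\sigma$. Apply the chain rule for KL, and then Proposition 1 with $\mu$ equal to the posterior given $\mathcal T_{r-1}$. The mean of $\mathrm{KL}(\mu\|\mathrm{Unif})$ is $I(\sigma;\mathcal T_{r-1})$, and a round has at most $m$ reports. Hence (11) gives

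$$J_r\le(1+C\lambda)J_{r-1}+Cmp^2\kappa,\qquad J_0=0.$$

There are at most $m$ reports in total, so the second bound in Proposition 1 also gives $J_R\le Cm\psi$.

If $\lambda\ge1$, these bounds imply $J_R\le Cn\Delta_R$. If $\lambda<1$, then $m\psi<1/p$. In both cases,

$$J_R/n\le C\bigl(\Delta_R+1/(np)\bigr).\tag{12}$$

**Expected error.** For a fixed $y\in\{\pm1\}^n$, we have $\mathbb Ee^{t|\langle y,\sigma\rangle|}\le2e^{nt^2/2}$. The variational formula and (11) give

$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\le\sqrt{2n(J_R+\log2)}.$$

Since $\mathrm{Err}=1/2-|\langle\hat\sigma,\sigma\rangle|/(2n)$, the first assertion follows from (12).

**Small error.** By enlarging $C$, we may assume $u\le10^{-4}$. Put $d=\lfloor1/(5u)\rfloor$, and fix $k=\lfloor n/d\rfloor\ge n/(2d)$ disjoint blocks of $d$ rows.

Draw a uniform $\sigma^\circ$, and independently draw a uniform position $U_a$ in each block $a$. Obtain $\sigma$ from $\sigma^\circ$ by flipping these positions. Then $\sigma$ is uniform and independent of $U$. Since $\sigma^{U_a}$ is a function of $(\sigma^\circ,U_{-a})$,

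$$I(U;\mathcal T_R\mid\sigma^\circ)\le\sum_aI(U_a;\mathcal T_R\mid\sigma^\circ,U_{-a})\le\sum_a\mathbb E\,\mathrm{KL}(\mathbb P^R_\sigma\,\|\,\mathbb P^R_{\sigma^{U_a}})\le\frac{J_R}d.$$

If $\mathrm{Err}\le u$, one of $\pm\hat\sigma$ makes fewer than $k/2$ errors. It then agrees with $\sigma$ on more than half of the blocks.

Given $\sigma^\circ$, a fixed vector agrees with $\sigma$ on each block with probability at most $1/d$, independently over blocks. A fixed estimate therefore succeeds with probability at most $2^{k+1}d^{-k/2}\le(16/d)^{k/2}$. Fano's inequality gives

$$\mathbb P(\mathrm{Err}\le u)\le\frac{J_R/d+\log2}{(k/2)\log(d/16)}\le\frac{4J_R/n+2}{\log(d/16)}.$$

As $d/16\ge u^{-1/2}$, the second assertion follows from (12). Using $J_R\le Cm\psi$ in place of (12) proves the last assertion. ∎

### S3 Proof of Theorem 2

We may assume $\Delta_R\ge1$, since the claim is otherwise trivial. Then $m\ge n$ and $\lambda\ge np\ge n^\gamma$. The number of steps is bounded, so $N\asymp m$.

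Take $q_0\ge4$. Then $1/(2p)\le b\le1/p$ in all cases. With a warm start, $\psi=1$, and $p\kappa/4\le q\le p\kappa$ because $\kappa\le p^{-2}$.

**Step 1: the signal in a report.** Write $\Omega_{ij}=p\,u_i^\top g_j$, where

$$u_i=\frac{\theta_i}{\sqrt p}\,e_{\ell(i)},\qquad g_j=\frac{\phi_j}{\sqrt p}\,P_Be_{\ell'(j)}.$$

Fix $S$, a row $i$, and $i'\in S\setminus\{i\}$. Conditional on $i$ being a target, owner $j$ records the ordered pair $(i,i')$ with probability

$$\tfrac14\pi_j\,\Omega_{ij}\Omega_{i'j}\,(1+O(p)).\tag{13}$$

When $T=S$, the factor $\pi_j$ is $\prod_{r\in S}(1-\Omega_{rj})$. In the final step it is multiplied by $\prod_{r\notin S}(1-b\Omega_{rj}/n)$. In both cases $c\le\pi_j\le1$, because $bp\le1$. The class assumptions then give

$$cI\preceq\Lambda:=\frac1m\sum_{j=1}^m\pi_jg_jg_j^\top\preceq CI.$$

For a step with $h$ targets, put $k=b/h$. Attach a feature $f_t$ to each target $t$. In a row step, $f_t=u_t$. In a class step, $f_t=k^{-1/2}\sum_{\mathsf c(i)=t}s_iu_i$.

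When $m$, $b$ and (with a warm start) $q$ are large, the following holds for all steps and groups with probability at least $1-\eta/4$:

$$\Sigma:=\frac1h\sum_tf_tf_t^\top\succeq cI,\qquad \frac1h\sum_t|f_t|^4\le C,\qquad \Bigl|\frac1N\sum_{j\in\text{group}}\pi_jg_jg_j^\top-\Lambda\Bigr|\le m^{-1/4}.\tag{14}$$

For row features and groups, this follows from boundedness and Chebyshev's inequality for sampling without replacement. Given $S$ and the classes, the class features are independent with bounded fourth moments, and $\mathbb E\Sigma=b^{-1}\sum_{i\in S}u_iu_i^\top$. Chebyshev's and Markov's inequalities cover them as well. From now on we fix $S$, the classes, their signs and the groups so that (14) holds.

Let $Z=b^{-1}\sum_{i\in S}u_iV_i^\top$, where $V_i\in\mathbb R^K$ is row $i$ of $V$. Call $V$ *$(x,A)$-aligned* if all singular values of $\sqrt b\,Z$ lie in $[\sqrt x/A,\,A\sqrt x]$.

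Initially, $\sqrt b\,Z=h^{-1/2}\sum_tf_tW_t^\top$ for independent uniform signs $W$, with class features for a warm start and row features otherwise. By (14) and Lyapunov's central limit theorem, its columns are asymptotically independent $N(0,\Sigma)$ vectors. So for a large constant $A$ and all large $h$, the initial $V$ is $(1,A)$-aligned with probability at least $1-\eta/4$.

**Step 2: amplification.**

**Lemma 1.** *For all $A\ge1$ and $\eta'>0$, there are constants $L,A',M$ with the following property. Suppose $V$ is $(x,A)$-aligned, $1\le x\le b$, and $\min\{x',m\}\ge M$, with $x'$ as in (4). Then either kind of step returns an $(x',A')$-aligned matrix with probability at least $1-\eta'$.*

*Proof.* Condition on $V$, which is independent of the reports used in this step. Implied constants may depend on $A$ but not on $L$.

Fix a column $l$, and write $X_t=X_{tl}=\sum_j\chi_{jt}+\zeta_t$. The noises $\zeta_t$ are independent and symmetric. The signal vectors $(\chi_{jt})_t$ are independent of one another and of the noise. Each has entries in $\{0,\pm1\}$, at most one of which is nonzero.

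By (13), $\mathbb P(\chi_{jt}\ne0)\lesssim kp$, and

$$\mu_{jt}:=\mathbb E\chi_{jt}=\tfrac14bp^2\sqrt k\,\bigl\{\pi_jf_t^\top g_jg_j^\top Z_{\cdot l}+O(\sqrt k/b)\bigr\}.\tag{15}$$

The remainder accounts for the factor $1+O(p)$ and for the missing terms with $i=i'$. Relative to $|Z_{\cdot l}|\asymp\sqrt{x/b}$, it is $O(h^{-1/2})$.

One owner's noise variance at a target is $2/\kappa$ for a direct query, $2q/\kappa$ for any other row step, and $2b/\kappa$ for a class step. Each is at most $2kp/\psi$. With $a$ and $v$ from (3), we obtain

$$\mathrm{Var}\,\zeta_t+\sum_j\mathbb E\chi_{jt}^2\lesssim v^2,\qquad \sum_j|\mu_{jt}|\lesssim a(1+|f_t|).\tag{16}$$

We next bound the bias from clipping. If every $\chi_{jt}$ is multiplied by an independent uniform sign, the sum becomes symmetric and its clipped mean is zero. Restore the original variables one at a time. Restoring $\chi_{jt}$ changes the clipped mean by

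$$\mu_{jt}\,\mathbb E\,\frac{\varphi(U_j+1)-\varphi(U_j-1)}2,$$

where $U_j$ is the current sum of all other terms. The fraction lies in $[0,1]$ and equals one when $|U_j|\le D-1$.

Since $v^2\ge\lambda\ge1$, we have $D-1\ge D/2$. By (16) and Markov's inequality, $\mathbb P(|U_j|>D-1)\lesssim(1+|f_t|)^2/L^2$. Hence

$$|\mathbb E\varphi(X_t)-\mathbb EX_t|\lesssim a(1+|f_t|)^3/L^2.\tag{17}$$

For either kind of step, the output satisfies $\sqrt b\,Z'=h^{-1/2}\sum_tf_t{W'_t}^{\top}$. Moreover $a^2/v^2=\lambda x/b$, so $\sqrt h\,a/D=\sqrt{x'}/L$. Combining (14), (15) and (17),

$$\mathbb E[\sqrt b\,Z']=\frac{\sqrt{x'}}L\Bigl\{\frac{Nbp}{4m}\,\Sigma\Lambda Z\sqrt{b/x}+O\bigl(L^{-2}+h^{-1/2}+m^{-1/4}\bigr)\Bigr\}.\tag{18}$$

The leading matrix in braces has singular values bounded above and away from zero.

It remains to control fluctuations. Resampling owner $j$'s signal vector changes $\sum_tf_t\varphi(X_t)$ by a vector with second moment at most $4\sum_t|f_t|^2\,\mathbb E\chi_{jt}^2$. Resampling $\zeta_t$ gives second moment at most $2|f_t|^2\,\mathrm{Var}\,\zeta_t$. By the Efron–Stein inequality and (16), the total variance of this sum is $O(hv^2)$.

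Rounding adds $O(1)$ to the variance of $\sqrt b\,Z'$. Since $D\ge v$,

$$\mathbb E\bigl|\sqrt b\,Z'-\mathbb E[\sqrt b\,Z']\bigr|^2\le C.$$

Choose $L$ large, and then $M$ large, noting that $h\ge x'\ge M$. The lemma follows from (18) and Chebyshev's inequality. ∎

Apply Lemma 1 successively, with $\eta'$ so small that the total failure probability is at most $\eta/4$. The resulting constants do not depend on $q_0$, $p_0$ or $n_0$.

In a warm start, a row step followed by a class step sends $x$ to $\min\{q,(q\lambda^2/b)x\}$. Here

$$q\lambda^2/b\ge m^2p^4\kappa/4\ge n^\gamma/4.$$

For large $n$, line 3 therefore ends with $x=q$.

Every updated strength is at least $\min\{n^\gamma/4,\,q_0/4,\,1/(2p_0)\}$. We can thus choose $q_0,p_0,n_0$ so that every application of the lemma, and each largeness condition in Step 1, is valid.

The matrix entering the final step is then $(x,A)$-aligned for a constant $A$, with

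$$x=\min\{x_0\lambda^{R-1},b\},$$

where $x_0=q$ with a warm start and $x_0=1$ otherwise. We claim that

$$\lambda x/n\gtrsim\Delta_R.\tag{19}$$

First, $\lambda b\ge m\psi/2$. If a warm start is used or $p\kappa<q_0$, then $x_0\lambda\gtrsim mp^2\kappa$, and (19) follows.

Otherwise $p\kappa\ge q_0$ and (d) fails. Condition (a) fails too, since it implies $p\kappa\le1$. Condition (b) also fails, since together with $\Delta_R\ge1$ it gives $m^2p^3\kappa\ge n$, and hence (d). So (c) holds. Then $\lambda^{R-1}\ge(np)^{R-1}\ge1/p\ge b$, so $x=b$ and (19) follows again.

**Step 3: the final reports.** Put $a_*=(m/n)\sqrt{x/b}$. By (13) and (14),

$$\mathbb EX_i=a_*\bigl\{Hu_i+O(b^{-1/2}+m^{-1/4})\bigr\},\tag{20}$$

where $H$ is a scalar multiple of $Z^\top\Lambda$ with singular values in $[c,C]$.

A noise entry satisfies $\mathbb Ee^{t\zeta}=\{1-2(\cosh t-1)/\kappa\}^{-1}$ for $|t|<\varepsilon$. Given $i\in T_j$, owner $j$ contributes to $X_{il}$ the sum of $q'$ noise entries and an independent signal. Here $q'/\kappa\le p/\psi$, and the signal lies in $\{0,\pm1\}$ and is nonzero with probability $O(p)$.

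For $|t|\le c\min\{1,\sqrt{\psi/p}\}$, the moment generating function of this contribution is therefore at most $1+t\mu_j+Ct^2p/\psi$, where $\mu_j$ is its mean. Average over the event $i\in T_j$, which has probability $b/n$, and multiply over owners. This gives

$$\log\mathbb Ee^{t(X_{il}-\mathbb EX_{il})}\le\frac{Cmt^2}{n\psi}.$$

For any fixed $c_1>0$, take $t=\pm c'\psi\sqrt{x/b}$ with $c'$ small. These values lie in the permitted range. With (19), we obtain

$$\mathbb P\bigl(|X_i-\mathbb EX_i|>c_1a_*\bigr)\le2Ke^{-c\lambda x/n}\le2Ke^{-c\Delta_R}.\tag{21}$$

**Step 4: clustering.** Since $H$ is well conditioned, the centers $He_k/|He_k|$, $k\in[K]$, are at least $9r_0$ apart for a constant $r_0>0$. Call row $i$ *good* if its normalized vector is within $r_0$ of the center of its community.

Choose $c_1$ and $p_0$ small and $n_0$ large. By (20), (21) and Markov's inequality, the fraction of bad rows is at most $Ce^{-c\Delta_R}$ with probability at least $1-\eta/4$. We may assume this bound is below $\rho/2$, since otherwise enlarging $C$ proves the theorem.

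Suppose that at some stage of line 6, all good rows of the chosen communities have been removed and all other good rows remain. A good row of an unchosen community has more than $\rho n/2$ remaining points within $2r_0$. The next chosen point has at least as many, so one of them is good.

That chosen point is thus within $3r_0$ of the center of an unchosen community. It lies within $4r_0$ of all good rows of that community, and at least $5r_0$ from all other good rows.

By induction, one point is chosen for each community, and every good row is labeled correctly. The four failure probabilities sum to at most $\eta$. ∎
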